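# The Minimax Regret of Jointly Sparse Linear Bandits: Three Regimes, Sharp in Sparsity and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $T$ linear contextual bandit tasks, each with $N$ rounds and arbitrarily many arms, whose weight vectors are supported on the same unknown set of $s$ features. Let $\kappa$ measure the conditioning of a uniformly chosen arm. For $N\ge s^2/\kappa^3$, we show that the minimax regret in high dimension is, up to logarithmic factors, the smaller of $TN$ and
$$sT\sqrt N+\kappa^{-1/3}(sTN)^{2/3}+\kappa^{-2/5}(sT)^{4/5}N^{3/5}.$$
One polynomial-time policy attains this rate for concurrent and for sequential tasks, with no assumption on signal strength or task diversity. The last term is the cost of detecting features that are too weak to be seen in any single task. To get the right power of $s$, the policy measures how undetected features bias its estimates and adapts its exploration accordingly.

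## 1 INTRODUCTION

In a linear contextual bandit, a learner repeatedly chooses among arms described by feature vectors and observes a noisy linear reward [Auer, 2002, Abbasi-Yadkori et al., 2011]. When features outnumber rounds, much of the regret is spent finding out which of them matter. Tasks that depend on the same few features can share this expense.

Cella and Pontil [2021] formalized this idea through group sparsity. Their main result is a regret bound for a doubly-robust group-lasso policy (their Theorem 2), which they apply to jointly sparse tasks (their Corollaries 1 and 2).

**Research Objectives and Challenges.** Our aim is to replace their multi-task bound by the minimax rate. That bound is displayed as $\widetilde O(s\sqrt{TN})$, but its proof carries a factor $1/\phi$, where $\phi$ is the compatibility constant of a block-diagonal design. In terms of the constant $\kappa$ of a single task, $\phi^2\le\kappa/T$. The bound is therefore at best $\widetilde O(sT\sqrt{N/\kappa})$. We show that the correct rate is
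$$\mathcal R=sT\sqrt N+\frac{(sTN)^{2/3}}{\kappa^{1/3}}+\frac{(sT)^{4/5}N^{3/5}}{\kappa^{2/5}}.\tag{1}$$

There are two obstacles. First, the policy must detect features that are strong in a few tasks, as well as features that lie below the noise level in every task. Second, some features will remain undetected, so the working model is misspecified. Misspecification errors are in general amplified by the square root of the model dimension [Lattimore et al., 2020]. Paying this factor would turn $s$ into $s^{3/2}$ in the last two terms of (1).

**Previous Work.** For one task, Hao et al. [2020] identified the $N^{2/3}$ rate in high dimension, and Jang et al. [2022] sharpened it to $\kappa^{-1/3}(sN)^{2/3}$.

Most multi-task results concern a shared subspace and are polynomial in the dimension $d$. Hu et al. [2021] obtain $\widetilde O(T\sqrt{dsN}+d\sqrt{sTN})$ for general arm sets. Yang et al. [2021] and Cella et al. [2023] obtain $\widetilde O(T\sqrt{sN}+\sqrt{sdTN})$ for arm distributions under which greedy play explores. Duong et al. [2024, 2026] dispense with task diversity by exploring a random subset of the tasks. Their latest bound, for ellipsoidal arm sets, is $\widetilde O(sT\sqrt N+d(TN)^{2/3}+Td^2+sN)$. For a shared support, Schur et al. [2023] approach the oracle regret, but they assume a lower bound on the signal of every relevant feature.

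**Contributions and Organization.** Section 3 shows how to track sums of squared linear functionals across tasks, using probes of random length. Section 4 builds on this a policy that attains (1) and avoids the $\sqrt s$ amplification. Section 5 proves the matching lower bound and treats meta-learning. The remaining proofs are in the appendices. We consider only the group structure induced by tasks, and all our bounds are in expectation.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. The vector $v_S$ is $v$ with its entries outside $S$ set to zero. Let $\delta=(2dTN)^{-10}$ and $\Lambda=C_0\log(2dTN)$, where $C_0$ is a sufficiently large absolute constant. The notation $\widetilde O$ hides absolute constants and fixed powers of $\Lambda$.

### 2.1 LINEAR CONTEXTUAL BANDITS

Task $t\in[T]$ has an unknown vector $w_t\in\mathbb R^d$. In each of its $N$ rounds, the learner sees a list of $K$ arms, pulls an arm $x$, and observes $x^\top w_t+\eta$.

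**Assumption A** (i.i.d. Arms)**.** *Each round comes with a list of arms in $[-1,1]^d$ and one noise variable per arm. Rounds are independent, and those of task $t$ have a common unknown law $\mathcal P_t$. Given the list, each noise variable is centered and $1$-sub-Gaussian.*

Arms within a list may be dependent, and $K$ is unrestricted. A *uniform pull* selects an arm uniformly from the list. We let $\Sigma_t=\mathbb E[xx^\top]$ for such an arm.

### 2.2 JOINT SPARSITY AND TRANSFER LEARNING

A *step* is a round of a task. The $TN$ steps are presented in any fixed order that respects the order of rounds within each task. This covers both concurrent and sequential tasks. The multi-task regret is
$$\overline R(T,N)=\mathbb E\sum_{t=1}^T\sum_{n=1}^N(x^*_{t,n}-x_{t,n})^\top w_t,$$
where $x^*_{t,n}$ is the best arm of the list.

**Assumption B** (Joint Sparsity)**.** *There is a set $J\subseteq[d]$ of size $s$ that contains the support of every $w_t$. Moreover, $\|w_t\|_1\le1$.*

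**Assumption C** (Conditioning)**.** *There is $\kappa\in(0,1]$ such that $\Delta^\top\Sigma_t\Delta\ge\kappa\|\Delta_J\|^2$ for all $t$ and all $\Delta\in\mathbb R^d$.*

The learner knows $T,N,s$ and $\kappa$. Assumption C holds if $\lambda_{\min}(\Sigma_t)\ge\kappa$.

Cella and Pontil [2021] impose the same inequality on the second moment of the average arm, which is at most $\Sigma_t$ by Jensen's inequality. However, they require it only on a cone, and Remark 1 covers that case. Their arms lie in the Euclidean unit ball, a subset of our cube. They allow martingale noise, whereas we take rounds to be independent.

## 3 INEQUALITIES FOR PROBES OF RANDOM LENGTH

**Definition 1.** *A query to a task with vector $w$ is a pair $(u,\theta)\in\mathbb R^d\times\mathbb R$. Its value is $c=u^\top w-\theta$. It is admissible if $\|u\|\le1$, $|c|\le1$, and $u$ vanishes on $J$ or on $J^c$.*

We estimate $c$ from $m$ uniform pulls $(X,y)$ by debiasing the Dantzig selector [Candès and Tao, 2007], in the manner of Javanmard and Montanari [2014]. Let $\widetilde w$ minimize $\|v\|_1$ subject to $\|X^\top(y-Xv)\|_\infty\le\sqrt{m\Lambda}$. Put $\mu=\Lambda/\sqrt{\kappa m}$, and let $z$ be the shortest vector with $\|X^\top z-u\|_\infty\le\mu$. If $z$ exists and $\|z\|\le\mu$, we call it *accepted* and set
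$$\widehat c=u^\top\widetilde w+z^\top(y-X\widetilde w)-\theta.$$
Otherwise we set $\widehat c=-\theta$.

**Lemma 1.** *Let $\rho=\Lambda^2/\sqrt\kappa$ and $B(m)=\frac{\rho}{\sqrt m}\min\{1,\frac{s}{\kappa\sqrt m}\}$. For an admissible query and $m\le N$, there is a random variable $c^\circ$, determined by the same sample and by $w$, such that*
$$\mathbb P(\widehat c\ne c^\circ)\le\delta,\qquad|c^\circ-c|\le\rho/\sqrt m,\qquad|\mathbb Ec^\circ-c|\le B(m).$$

Let $b=\lceil\rho^2\rceil$, and fix an integer $L\ge0$ with $b2^L\le N$. A *probe* has a random depth in $\{0,\dots,L\}$, which is at least $\ell$ with probability $2^{-\ell}$. For each $\ell$ up to its depth, it contains two separate blocks of $b2^\ell$ uniform pulls. Its expected length is $2b(L+1)$.

Given a query, let $\widehat c_\ell$ and $\widehat c_\ell'$ be the estimates from the two blocks of level $\ell$. Let $\sigma$ be the first $\ell<L$ with $|\widehat c_\ell|\ge4\Lambda2^{-\ell/2}$, or $L$ if there is none. The *score* of the query is
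$$g=2^\sigma\,\widehat c_\sigma\widehat c_\sigma'\,\mathbb I\{\text{depth}\ge\sigma\}.$$
The score can be computed from the probe, and the query $(0,0)$ has score zero. Reweighting a randomly truncated computation is an idea from simulation [Rhee and Glynn, 2015]. Here every query stops at the level suited to its own magnitude.

**Theorem 1.** *Let $\epsilon\ge B(b2^L)$, and put*
$$A=\epsilon^{-2}+2^{-L}\epsilon^{-4},\qquad H=\Lambda^6A\epsilon^2.\tag{2}$$
*Consider an adaptively chosen sequence of tasks and queries, with values $c_1,c_2,\dots$ and with scores $g_1,g_2,\dots$ computed on fresh probes. With probability at least $1-3TN^2\delta$, the following holds for every $h\le\min\{\Lambda A,TN\}$ such that the first $h$ queries are admissible:*
$$\Big|\sum_{i\le h}g_i-\sum_{i\le h}c_i^2\Big|\le\frac2\Lambda\sum_{i\le h}c_i^2+H.\tag{3}$$

## 4 AUDITED RIDGE BANDIT POLICY

For $n=1,2,4,\dots$, the *epoch* of length $n$ consists of rounds $n,\dots,2n-1$ of all tasks, truncated at round $N$. Each epoch has its own copy of the construction below.

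**Parameters.** If $n<16\Lambda b$, the epoch is *idle*. Otherwise let $L$ be the largest integer with $b2^L\le n/(16\Lambda)$, and set
$$\epsilon=\Big(\frac{\rho^2}{sTn}\Big)^{1/3}+\Big(\frac{\rho^4}{sTn^2}\Big)^{1/5}+B(b2^L).\tag{4}$$
Take $A$ and $H$ from (2), and put $W=\Lambda^2H$, $q=A/(Tn)$ and $\beta=2\Lambda\sqrt s$. The epoch is also idle if $\sqrt s\,\epsilon>1/2$ or $Ab>Tn/(16\Lambda)$. In an idle epoch the policy collects the probes needed by the next epoch, and otherwise plays arbitrarily.

**Estimators.** The tasks share a set $S$ of detected features and a vector $p$ of positive weights. Each task has layers $i=1,\dots,I$ with thresholds $\omega_i=2^{-i}$, where $I$ is the largest integer with $\omega_I\ge\sqrt s\,\epsilon$.

Consider a layer with threshold $\omega$ that has stored $k$ arms and rewards $(X,y)$. Let $D$ be the diagonal matrix with $D_{jj}=1$ for $j\in S$ and $D_{jj}=\omega^2p_j/16$ for $j\notin S$. Define
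$$V=D^{-1}+X^\top X,\qquad\widehat w=V^{-1}X^\top y.$$
The layer assigns to an arm $x$ the *prediction* $x^\top\widehat w_S$ and the *width* $\|x\|_{V^{-1}}$.

Let $P:\mathbb R^d\to\mathbb R^S$ be the restriction map, and let $X_j$ be column $j$ of $X$. For $j\notin S$ put
$$M=\Big(PV^{-1}P^\top+\frac{\omega^2}{s}\mathrm{Id}\Big)^{-1},\qquad a_j=PV^{-1}X^\top X_j,\qquad u_j=\frac{\epsilon\,\omega}{\Lambda^2\sqrt s}P^\top Ma_j.$$
If $S$ is empty, then $u_j=0$. The vector $a_j$ is the bias that a unit coefficient on feature $j$ causes in $\widehat w_S$. We call
$$c_j=u_j^\top(w_t-\widehat w)$$
the *leak* of feature $j$. It measures how well the actual error aligns with that bias. Since it is the value of the query $(u_j,u_j^\top\widehat w)$, probes can estimate it even when the coefficient $w_{t,j}$ is too small to detect.

**Algorithm 1** Audited Ridge Bandit (one non-idle epoch)

*Preparation.* Independently mark each step of the epoch as an *audit* with probability $q$. Give each audit a uniformly random layer and a probe depth. Each task collects the probes for its audits in the first rounds of the preceding epoch, and leaves them unread until they are needed. If they do not fit, declare the epoch idle. Start with empty layers and with $G=G'=0\in\mathbb R^d$.

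*At each step:*

1. Set $S=\{j:G_j>H\}$ and $p_j=\exp(G'_j/W)/d$.
2. If the round is reserved for a probe, pull uniformly. Otherwise make all arms active, and for $i=1,\dots,I$ do the following.
   - If an active arm has width above $\omega_i$ in layer $i$, pull it, store the observation in that layer, and leave the loop.
   - Otherwise discard the active arms whose prediction is more than $4\beta\omega_i$ below the largest active prediction.

   If the loop ends without a pull, pull any active arm.
3. If the step is an audit, take its designated layer as it was at the start of the step. For each $j\notin S$, add the score of $(e_j,0)$ to $G_j$ and the score of $(u_j,u_j^\top\widehat w)$ to $G'_j$. All these scores use the probe of this audit.

Layered elimination is due to Auer [2002] and Chu et al. [2011], and Takemura et al. [2021] analyzed it under unknown misspecification. Shared diagonal feature weights appear in Argyriou et al. [2008], and the multiplicative update follows Littlestone [1988]. The new element is that the update is driven by the leaks.

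Call a step *regular* if, at every step of the epoch up to and including it, $S\subseteq J$ and $p\le\overline p$ for a single vector $\overline p$ with $\|\overline p\|_1\le4$.

**Lemma 2.** *With probability at least $1-TI\delta$, the following holds at every regular step and for every layer of the current task. Write $w=w_t$ and*
$$Q=\sum_{j\in J\setminus S}|w_j||c_j|,\qquad\zeta=\|w_{S^c}\|_1+2\Lambda^2Q/\epsilon.$$

1. *$k\omega^2\le s\Lambda$, both before and after the step.*
2. *The queries $(u_j,u_j^\top\widehat w)$ are admissible.*
3. *Every arm of width at most $\omega$ satisfies $|x^\top w-x^\top\widehat w_S|\le2\beta\omega+\zeta$.*
4. *$\sum_{j\notin S}p_jc_j^2\le\epsilon^2+Q/s$.*

By part 3, the effect of a missed feature is amplified only by about $1+|c_j|/\epsilon$. Part 4 bounds the leaks on average under $p$. The multiplicative update turns this average bound into a bound for every feature.

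**Proposition 1.** *In Algorithm 1, with probability at least $1-(TN)^{-2}$, the probes fit, all steps are regular, and the values $\zeta$ of the audited layers sum to $\widetilde O(sA\epsilon)$.*

We can now state the main result.

**Theorem 2.** *Under Assumptions A, B and C, the policy runs in time polynomial in $K,d,T,N$. For every order of the steps,*
$$\overline R(T,N)\le\widetilde O\Big(\mathcal R+T\min\big\{s^2\kappa^{-3/2},\ s\sqrt{N/\kappa}\big\}\Big).$$
*In particular, $\overline R(T,N)\le\widetilde O(\mathcal R)$ if $N\ge s^2/\kappa^3$, and for all $N$ if $\kappa$ is bounded below by an absolute constant.*

**Remark 1.** *Suppose that Assumption C holds only for $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$, as the compatibility condition of Cella and Pontil [2021] implies. Use $\widehat c=u^\top\widetilde w-\theta$. By (7) below, Lemma 1 then holds with $\rho=16s\sqrt\Lambda/\kappa$ and $B(m)=\rho/\sqrt m$. The rest of the analysis uses Assumption C only through Lemma 1. Hence (10) gives regret $\widetilde O(s^2T\sqrt N/\kappa+(s^2TN/\kappa)^{2/3})$, since the remaining term is a weighted geometric mean of these two. This is optimal in $T$ and $N$. We do not claim that it is sharp in $s$ or $\kappa$.*

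**Result Discussion.** The bound does not depend on $K$, and it is polylogarithmic in $d$. Its additional term is smaller than the initial exploration of the group-lasso policy, which takes order $s^2/\kappa^2$ rounds per task or more. Up to logarithms, Theorem 2 is at least as good as $sT\sqrt{N/\kappa}$ once $sT\ge\sqrt{\kappa N}$. It is better by the full factor $\kappa^{-1/2}$ once $sT\ge\sqrt N/\kappa^2$ and $N\ge s^2/\kappa^3$. For isotropic arms in the Euclidean unit ball, this factor is at least $\sqrt d$.

## 5 MULTI-TASK AND META-LEARNING

### 5.1 THE MINIMAX MULTI-TASK REGRET

Our lower bound combines the costly informative arms of Hao et al. [2020] with the random-sign mixtures used in minimax testing [Ingster and Suslina, 2003].

**Theorem 3** (Lower Bound)**.** *Let $s\ge2$, $\kappa\le1/2$, $d\ge4sTN$ and $K=2(8TN)^{s-1}$. For every policy and every order of the steps, some instance satisfying Assumptions A, B and C has*
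$$\overline R(T,N)\ge c_0\min\{TN,\mathcal R\},$$
*where $c_0>0$ is an absolute constant. This holds even if the arm distribution is known and common to all tasks.*

*Proof.* Let $s'=s-1$. Set aside the first coordinate and $s'$ disjoint blocks of $4TN$ other coordinates. A *cheap* arm has one entry $\pm1$ in each block and zeros elsewhere. Half of each list consists of all the cheap arms. The other half consists of copies of an *informative* arm, whose first entry is $1$ and whose other entries are fresh independent uniform signs times $\sqrt{2\kappa}$. Then $\Sigma_t\succeq\kappa\,\mathrm{Id}$. The noise is standard Gaussian.

Consider all instances in which $w_{t,1}=-1/2$, block $i$ has a location $j_i$ common to the tasks with $|w_{t,j_i}|\le1/(4s')$, and all other entries vanish. Let $R^*$ be the supremum of the policy's regret over this family.

The informative arm has mean at most $-1/4$. A step of task $t$ therefore has regret at least
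$$\tfrac14\mathbb I\{\text{informative pull}\}+\sum_{i=1}^{s'}|w_{t,j_i}|\,\mathbb I\{\text{the arm is not cheap with the correct sign at }j_i\}.\tag{5}$$

*First term.* Fix the locations, and draw $w_{t,j_i}=\pm\gamma$ with independent uniform signs, where $\gamma=\min\{1/(4s'),1/(2\sqrt N)\}$. Flipping one sign changes the law of the history by at most $2N\gamma^2\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, it changes it by at most $1/2$ in total variation. Each indicator in the sum in (5) thus has mean at least $1/4$. Every task has average regret at least $s'N\gamma/4$, so
$$R^*\ge\min\{TN/16,\ s'T\sqrt N/8\}.$$

*Other terms.* Now put $\gamma=8R^*/(s'TN)$. If $\gamma>1/(4s')$, then $R^*>TN/32$ and we are done. Otherwise draw the locations uniformly, and draw $w_{t,j_i}=\pm\gamma$ with independent uniform signs.

Let $E(j)$ be the event that no cheap arm with a nonzero entry at $j$ is ever pulled. By (5), $R^*\ge TN\gamma\sum_i\mathbb P(E(j_i))$. Hence there are a block $i$ and fixed parameters for the other blocks such that $\mathbb P(E(j_i))\le1/8$.

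Let $\mathbb P_0$ be the law of the history when block $i$ has zero weights. For $j$ in this block, define $\mathbb P_j$ from $\mathbb P_0$ by adding $\pm\gamma x_j$ to the rewards of informative arms only, with one random sign per task. On $E(j)$, this law coincides with the true law given $j_i=j$. So $\mathbb P_j(E(j))$ averages at most $1/8$ over $j$.

On the other hand, cheap pulls touch at most $TN$ of the $4TN$ locations, so $\mathbb P_0(E(j))$ averages at least $3/4$. By Pinsker's inequality, some $j$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge1/2$.

Let $N_t\le N$ be the number of informative pulls in task $t$. Let $Z_t$ be the sum of $\gamma x_j\eta$ over those pulls, and put $v_t=2\kappa\gamma^2N_t$. Averaging the Gaussian likelihood ratio over the signs gives $d\mathbb P_j/d\mathbb P_0=\prod_te^{-v_t/2}\cosh Z_t$. Thus
$$\tfrac12\le\sum_t\mathbb E_0\big[v_t/2-\log\cosh Z_t\big].\tag{6}$$

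Under $\mathbb P_0$ the increments of $Z_t$ are conditionally Gaussian. The running values of $Z_t^2-v_t$ and $Z_t^4-6Z_t^2v_t+3v_t^2$ are therefore martingales. This gives $\mathbb E_0Z_t^2=\mathbb E_0v_t$ and, by Cauchy–Schwarz, $\mathbb E_0Z_t^4\le36\,\mathbb E_0v_t^2$.

Since $\log\cosh z\ge\max\{0,z^2/2-z^4/12\}$, each summand of (6) is at most $\min\{\mathbb E_0v_t/2,\,3\mathbb E_0v_t^2\}$. The instance behind $\mathbb P_0$ belongs to the family, so (5) gives $\sum_t\mathbb E_0N_t\le4R^*$. Consequently,
$$\tfrac12\le\min\{4\kappa\gamma^2R^*,\ 48\kappa^2\gamma^4NR^*\}.$$
Substituting $\gamma=8R^*/(s'TN)$ yields the second and third terms of (1). □

The regret never exceeds $2TN$, so Theorems 2 and 3 give the following.

**Corollary 1.** *Let $s\ge2$, $\kappa\le1/2$, $d\ge4sTN$ and $N\ge s^2/\kappa^3$. Under Assumptions A, B and C, with $K$ unrestricted, the minimax multi-task regret is $\widetilde\Theta(\min\{TN,\mathcal R\})$.*

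**Result Discussion.** The rate has three regimes.

| Range | Dominant term |
|---|---|
| $sT\le\sqrt{\kappa N}$ | $\kappa^{-1/3}(sTN)^{2/3}$ |
| $\sqrt{\kappa N}\le sT\le\sqrt N/\kappa^2$ | $\kappa^{-2/5}(sT)^{4/5}N^{3/5}$ |
| $sT\ge\sqrt N/\kappa^2$ | $sT\sqrt N$ |

The first part of the lower bound holds even when $J$ is revealed. In the last regime the policy therefore matches an oracle that knows $J$. For fixed $s$, $N$ and $\kappa$, no policy has regret sublinear in $T$. The corollary concerns bounds that are uniform in $K$. Smaller regret is possible when there are few arms [Foster and Rakhlin, 2020].

### 5.2 BOUNDING THE TRANSFER REGRET

Suppose now that the pairs $(w_t,\mathcal P_t)$, $t\le T+1$, are i.i.d. and satisfy our assumptions with a common $J$. The transfer regret is the expected regret on task $T+1$.

Run the policy on the first $T$ tasks in sequence. Then draw $\iota$ uniformly from $[T]$, restore the state that preceded task $\iota$, and play the new task in its place. Tasks $1,\dots,\iota-1,T+1$ have the same joint law as tasks $1,\dots,\iota$. The transfer regret is thus the average regret of the first $T$ tasks, and Theorem 2 applies.

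**Corollary 2.** *If $N\ge s^2/\kappa^3$, the transfer regret is*
$$\widetilde O\Big(s\sqrt N+\frac{(sN)^{2/3}}{(\kappa T)^{1/3}}+\frac{s^{4/5}N^{3/5}}{\kappa^{2/5}T^{1/5}}\Big).$$

**Result Discussion.** The cost of finding the features vanishes as $T$ grows. The first term cannot vanish. Indeed, the first part of the proof of Theorem 3 uses i.i.d. tasks, and it bounds the regret of each one below by a constant times $\min\{N,s\sqrt N\}$.

## 6 CONCLUSIONS

We have determined the high-dimensional minimax regret of jointly sparse linear bandits as a function of the sparsity, the conditioning, the number of tasks and the horizon. The rate is the same for concurrent and sequential tasks, and it is attainable in polynomial time. We have not optimized logarithmic factors or tested the policy empirically. The sharp dependence on $s$ and $\kappa$ under a cone condition alone remains open, as does adaptation to these two parameters.

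## A PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Put $\lambda=\sqrt{\Lambda/m}$, $\widehat\Sigma=X^\top X/m$ and $\Delta=\widetilde w-w$. By sub-Gaussian tail bounds, with probability at least $1-\delta/3$ we have $\|X^\top\eta\|_\infty\le m\lambda$, and all entries of $\widehat\Sigma-\Sigma$ are at most $\lambda$ in absolute value.

On this event $w$ is feasible for the program defining $\widetilde w$. Hence $\|\Delta\|_1\le2$, $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$ and $\|\widehat\Sigma\Delta\|_\infty\le2\lambda$. It follows that
$$\frac\kappa{4s}\|\Delta\|_1^2\le\kappa\|\Delta_J\|^2\le\Delta^\top\Sigma\Delta\le2\lambda\|\Delta\|_1+\lambda\|\Delta\|_1^2\le4\lambda\|\Delta\|_1,$$
and so
$$\|\Delta\|_1\le\min\{2,\ 16s\lambda/\kappa\}.\tag{7}$$

Suppose that $u$ is supported on $J$. Assumption C gives $|u^\top v|\le\|v\|_\Sigma/\sqrt\kappa$ for all $v$. Therefore $u=\Sigma f$ for some $f$ with $f^\top\Sigma f\le1/\kappa$. Writing $x_i$ for the rows of $X$, consider
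$$z'_i=\tfrac1m\,f^\top x_i\ \mathbb I\{|f^\top x_i|\le\sqrt{m/\kappa}\}.$$
The truncation gives $\|\mathbb EX^\top z'-u\|_\infty\le1/\sqrt{\kappa m}$. Each entry of $X^\top z'$ is a sum of independent terms bounded by $1/\sqrt{\kappa m}$, with total variance at most $1/(\kappa m)$. Also, $\kappa m\|z'\|^2$ is a sum of independent variables in $[0,1]$ with total mean at most $1$.

By Bernstein's inequality, $\|X^\top z'-u\|_\infty\le\mu$ and $\|z'\|\le\mu$ with probability at least $1-\delta/3$. In that case $z$ is accepted. If instead $u$ vanishes on $J$ and no vector is accepted, then $\widehat c=-\theta=c$.

When $z$ is accepted,
$$\widehat c-c=z^\top\eta-(X^\top z-u)^\top\Delta.$$
Define $c^\circ$ by clipping the first term at $\pm\mu\sqrt\Lambda$ and the second at $\pm\mu\min\{2,16s\lambda/\kappa\}$. When no vector is accepted, set $c^\circ=c$.

Given $X$, the variable $z^\top\eta$ is centered and $\mu$-sub-Gaussian. It is clipped with probability at most $\delta/3$, and clipping shifts its mean by at most $\mu\sqrt\delta\le\mu/\sqrt m$. Since $\rho/\sqrt m=\Lambda\mu$, all three claims follow for large $C_0$. □

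*Proof of Theorem 1.* Stop the sequence before its first inadmissible query, and after at most $\min\{\Lambda A,TN\}$ queries. Generate all the blocks of every probe, independently of its depth. Replace each estimate by its version from Lemma 1. This changes nothing outside an event of probability $2(L+1)TN\delta\le2TN^2\delta$.

Consider one query, conditionally on the past, and put $\tau_\ell=2^{-\ell/2}$. Both estimates of level $\ell$ are now within $\tau_\ell$ of $c$.

*Mean.* Averaging over the depth gives $\mathbb Eg=\mathbb E[\widehat c_\sigma\widehat c'_\sigma]$. If $\sigma<L$, then $|c|\ge3\Lambda\tau_\sigma$, so $|\widehat c_\sigma\widehat c'_\sigma-c^2|\le c^2/\Lambda$. The event $\sigma=L$ is independent of the blocks of level $L$. On it, the conditional mean of the product is $(c+\epsilon')^2$ for some $|\epsilon'|\le\epsilon$. Hence
$$|\mathbb Eg-c^2|\le c^2/\Lambda+2\Lambda\epsilon^2.$$

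*Range.* If $\sigma=0$, then $|c|\le1=\tau_0$. If $\sigma>0$, then $|c|\le(4\Lambda+1)\tau_{\sigma-1}\le6\Lambda\tau_\sigma$. In both cases, $|g|\le2^\sigma|\widehat c_\sigma\widehat c'_\sigma|\le49\Lambda^2$.

*Second moment.* We have $\mathbb Eg^2=\mathbb E[2^\sigma(\widehat c_\sigma\widehat c'_\sigma)^2]$. If $|c|\ge\tau_\sigma$, the integrand is at most $49\Lambda^2\cdot4c^2$. Otherwise $\sigma=L$, and the integrand is at most $16\cdot2^{-L}$. Thus $\mathbb Eg^2\le\Lambda^3(c^2+2^{-L})$.

Take $\lambda=1/(\Lambda^4A\epsilon^2)\le\Lambda^{-4}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the two processes
$$\exp\sum_{i\le h}\big(\pm\lambda(g_i-\mathbb E_{i-1}g_i)-\lambda^2\mathbb E_{i-1}g_i^2\big)$$
are supermartingales. By Ville's inequality, with probability at least $1-\delta$ and for all $h$,
$$\Big|\sum_{i\le h}(g_i-\mathbb E_{i-1}g_i)\Big|\le\lambda\sum_{i\le h}\mathbb E_{i-1}g_i^2+\frac\Lambda\lambda\le\frac1\Lambda\sum_{i\le h}c_i^2+(1+\Lambda^5)A\epsilon^2.$$
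The last step uses $h\le\Lambda A$ and $2^{-L}\le A\epsilon^4$. Adding the bounds on the means gives (3). □

## B PROOFS OF LEMMA 2, PROPOSITION 1 AND THEOREM 2

Fix an epoch, and condition on which of its rounds are reserved for the next epoch's probes. Its own probes are independent samples that have no influence on it before their audits. We may therefore analyze a version in which each audit mark, layer and probe is drawn when its step occurs. The two versions can be coupled to agree whenever the probes fit.

*Proof of Lemma 2.* **Number of stored arms.** Let $\overline D$ be diagonal, equal to $1$ on $J$ and to $\omega^2\overline p_j/16$ elsewhere. By regularity it dominates every matrix $D$ used so far. Each stored arm therefore had width above $\omega$ with respect to $\overline D$ as well, at the time it was stored. The matrix determinant lemma gives
$$\tfrac34k\omega^2\le k\log(1+\omega^2)\le\log\det(\mathrm{Id}+X\overline DX^\top)\le s\log(1+N)+\tfrac14k\omega^2.$$
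In the last step, the columns in $J$ give the first term, and the contribution of the other columns is bounded by its trace. This proves part 1.

**Noise.** We use Theorem 1 of Abbasi-Yadkori et al. [2011]. For a matrix $Y$ with predictable rows and conditionally $1$-sub-Gaussian noise, it states that with probability at least $1-\delta'$, at all times,
$$\|Y^\top\eta\|^2_{(\mathrm{Id}+Y^\top Y)^{-1}}\le\log\det(\mathrm{Id}+Y^\top Y)+2\log(1/\delta').$$
Apply it to every set of at most $2s$ columns of $X$, with $\delta'=\delta(2d)^{-2s}$. For each task and layer, with probability at least $1-\delta$, all $2s$-sparse vectors $v$ satisfy at all times
$$\eta^\top Xv\le\sqrt{s\Lambda}\,\big(\|Xv\|^2+\|v\|^2\big)^{1/2}.\tag{8}$$

We extend this to all $v$ by Maurey's argument [Pisier, 1981]. Put $\nu=\|v_{S^c}\|_1$. Form $v'$ by adding to $v_S$ the average of $s$ independent vectors, each equal to $\nu\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\nu$, for $j\notin S$. If $\nu=0$, take $v'=v$. Then $v'$ is $2s$-sparse, $\mathbb Ev'=v$, and
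$$\mathbb E\big[\|Xv'\|^2+\|v'\|^2\big]\le\|Xv\|^2+\|v_S\|^2+(k/s+1)\nu^2\le\Lambda\|v\|_V^2.$$
Here we used part 1 and the Cauchy–Schwarz bound $\nu^2\le\frac{\omega^2}4\|v_{S^c}\|^2_{D^{-1}}$. Averaging (8) over $v'$ yields $\|X^\top\eta\|_{V^{-1}}\le\Lambda\sqrt s$. This holds even though $D$ depends on the data.

**Error decomposition.** Let $\Omega=PV^{-1}P^\top$. We have $M\preceq\Omega^{-1}$, and $V^{-1/2}P^\top\Omega^{-1}PV^{-1/2}$ is an orthogonal projection. Hence $\|PV^{-1}v\|_M\le\|v\|_{V^{-1}}$ for all $v$.

Put $\Delta=P(w-\widehat w)$ and $r=\|\Delta\|_M$. Since $X^\top Xw_S=Vw_S-w_S$,
$$\Delta=\xi-\sum_{j\notin S}w_ja_j,\qquad\text{where }\xi=PV^{-1}(w_S-X^\top\eta).$$
By the preceding bounds, $\|\xi\|_M\le1+\Lambda\sqrt s\le\beta$ and $\|a_j\|_M\le\|X_j\|\le\sqrt k$. Taking the inner product of the decomposition with $M\Delta$ gives
$$r^2\le\beta r+\frac{\Lambda^2\sqrt s}{\epsilon\,\omega}\,Q.\tag{9}$$

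**Part 2.** The vector $u_j$ is supported on $S\subseteq J$. Part 1 and $\omega\ge\sqrt s\,\epsilon$ give $\epsilon\sqrt k\le\sqrt\Lambda$. Since $M\preceq(s/\omega^2)\mathrm{Id}$, we get $\|u_j\|\le\epsilon\sqrt k/\Lambda^2\le1$. The decomposition and $\|w\|_1\le1$ give $r\le\beta+\sqrt k$. Therefore
$$|c_j|\le\frac{\epsilon\,\omega\sqrt k}{\Lambda^2\sqrt s}\,r\le\frac{\epsilon(\beta+\sqrt k)}{\Lambda^{3/2}}\le1.$$

**Part 3.** If $x$ has width at most $\omega$, then $\|Px\|_\Omega\le\omega+\|x_{S^c}\|_D\le3\omega/2$. As $\|Px\|^2\le s$, it follows that $\|Px\|_{M^{-1}}\le2\omega$. The prediction error is thus at most $\|w_{S^c}\|_1+2\omega r$. If $r\le\beta$ we are done. Otherwise $r\ge\sqrt s$, and dividing (9) by $r$ gives $\omega(r-\beta)\le\Lambda^2Q/\epsilon$.

**Part 4.** For $j\notin S$ we have $a_j=PV^{-1}(V-D^{-1})e_j=-PV^{-1}e_j/D_{jj}$. Hence
$$\sum_{j\notin S}D_{jj}a_ja_j^\top\preceq PV^{-1}D^{-1}V^{-1}P^\top\preceq\Omega\preceq M^{-1}.$$
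Evaluating both sides at $M\Delta$ shows that $\sum_{j\notin S}p_jc_j^2\le16\epsilon^2r^2/(\Lambda^4s)$. By (9) and $\omega\ge\sqrt s\,\epsilon$, we also have $r^2\le\beta^2+2\Lambda^2Q/\epsilon^2$. Combining the two bounds proves the claim. □

*Proof of Proposition 1.* **Good event.** By Chernoff's bound, except with probability $(1+T(L+1))\delta$, there are at most $\Lambda A$ audits, and for every $\ell$ each task has at most $2^{1-\ell}A/T+\Lambda$ audits of depth at least $\ell$. The probes of a task then have total length at most
$$4(L+1)Ab/T+4\Lambda b2^L\le n/2,$$
so they fit.

Assume also the event of Lemma 2, and the event of Theorem 1 for each of the $2d$ sums $G_j,G'_j$. For $j\in S$, we regard both queries as $(0,0)$. The total failure probability is at most $(TN)^{-2}$.

Let $C_j$ and $C'_j$ be the running sums of the squared query values behind $G_j$ and $G_j'$. Define the nondecreasing quantities
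$$p_j^*=\exp(C'_j/W)/d,\qquad\Phi=\sum_jp_j^*.$$
We prove by induction on $h$ that the first $h$ audits have admissible queries and leave $\Phi\le2$. Initially $\Phi=1$. Assume the claim for $h$.

**Regularity.** For $j\notin J$ we have $C_j=0$, so (3) gives $G_j\le H$. Thus $S\subseteq J$. Also, $\Phi\le2$ implies $C'_j\le W\log(2d)$. By (3), after each of the first $h$ audits,
$$|G'_j-C'_j|/W\le2\log(2d)/\Lambda+\Lambda^{-2}\le\log2.$$
Hence $p^*/2\le p\le2p^*$ at all these times. Take $\overline p$ to be twice the latest $p^*$. Then all steps up to and including audit $h+1$ are regular, or all steps of the epoch if there is no further audit. By Lemma 2, the queries of audit $h+1$ are admissible.

**Potential.** As long as $j\notin S$ we have $G_j\le H$, and (3) gives $C_j\le3H$. An audit adds at most $1\le H$ to $C_j$, and nothing is added once $j$ enters $S$. After audit $h+1$ we thus have $C_j\le4H$ and $C'_j\le W\log(2d)+1\le\Lambda W$. By Cauchy–Schwarz,
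$$\sum_{\text{audits}}Q\le\sum_{j\in J}\sqrt{C_jC'_j}\le2s\sqrt{\Lambda HW}.$$

An audit increases $\Phi$ by at most $\frac2W\sum_{j\notin S}p_j^*c_j^2\le\frac4W\sum_{j\notin S}p_jc_j^2$. Part 4 of Lemma 2 now gives
$$\Phi\le1+\frac4W\big(\Lambda A\epsilon^2+2\sqrt{\Lambda HW}\big)\le1+\frac4{\Lambda^2}+\frac8{\sqrt\Lambda}\le2.$$
This completes the induction.

Finally, a second use of Cauchy–Schwarz gives
$$\sum_{\text{audits}}\zeta\le\sum_{j\in J}\sqrt{\Lambda A\,C_j}+\frac{2\Lambda^2}\epsilon\cdot2s\sqrt{\Lambda HW}=\widetilde O(sA\epsilon).\qquad\square$$

*Proof of Theorem 2.* Consider an epoch that runs Algorithm 1, on the event of Proposition 1. Let $\zeta_i$ be the value of $\zeta$ for layer $i$ at a given step.

**One step.** Suppose that layer $i$ performs an elimination. By part 3 of Lemma 2, its predictions on active arms are accurate to within $2\beta\omega_i+\zeta_i$. If the best active arm is discarded, the arm with the largest prediction is worse than it by at most $2\zeta_i$. Moreover, every surviving arm is within $8\beta\omega_i+2\zeta_i$ of the best previously active arm.

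An arm pulled at layer $i$ therefore has regret at most
$$16\beta\omega_i+2\sum_{i'=1}^I\min\{\zeta_{i'},1\}.$$
Here $i=I+1$ stands for a pull after the loop, with $\omega_{I+1}=2^{-I-1}$. Both the case $i=1$ and the truncation at $1$ use the fact that a step has regret at most $2$.

**Summing over the epoch.** If a task stores $k_i$ arms in layer $i$, part 1 of Lemma 2 gives $\sum_{i\le I}k_i\omega_i\le\sqrt{Ins\Lambda}$. Also $\omega_{I+1}\le\sqrt s\,\epsilon$. The terms $16\beta\omega_i$ thus sum to $\widetilde O(sT\sqrt n+sTn\epsilon)$.

The audit mark and the audited layer of a step are independent of the state at its start. Hence
$$\mathbb E\sum_{\text{steps}}\sum_{i=1}^I\min\{\zeta_i,1\}=\frac Iq\,\mathbb E\sum_{\text{audits}}\min\{\zeta,1\}=\widetilde O(sTn\epsilon+1).$$
This uses Proposition 1, $I\le\Lambda$ and $1/q\le Tn$. The failure event adds at most $2$ to the expected regret.

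Collecting the epoch's probes costs at most $4Ab(L+1)$ in expectation. Since $b2^L>n/(32\Lambda)$, the choice (4) gives
$$Ab=\widetilde O\Big(\frac{\rho^2}{\epsilon^2}+\frac{\rho^4}{n\epsilon^4}\Big)=\widetilde O(sTn\epsilon).$$
The regret charged to the epoch is therefore $\widetilde O(sT\sqrt n+sTn\epsilon)$, which equals
$$\widetilde O\Big(sT\sqrt n+(\rho sTn)^{2/3}+(\rho sT)^{4/5}n^{3/5}+sTn\,B(n)\Big).\tag{10}$$

**Idle epochs.** An idle epoch has regret at most $2Tn$. If $\sqrt s\,\epsilon>1/2$ or $Ab>Tn/(16\Lambda)$, this is $\widetilde O(sTn\epsilon)$. If $n<16\Lambda b$, then $1/B(n)=\widetilde O(1)$, and the last term of (10) covers it. So (10) holds for every epoch.

With $\rho=\Lambda^2/\sqrt\kappa$, the last term of (10) is $\widetilde O(T\min\{s\sqrt{n/\kappa},\,s^2\kappa^{-3/2}\})$. Summing over the at most $1+\log_2N$ epochs proves the regret bound.

Each step requires polynomially many matrix operations, linear programs and convex quadratic programs, all of polynomial size. This gives the running time. □
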